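\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathcal E}
\newcommand{\T}{\mathcal T}
\newcommand{\Rn}{\widehat{\mathcal R}}
\newcommand{\An}{\mathcal A(\boldsymbol\rho,M)}
\newcommand{\Ea}{E_{\rm app}}
\newcommand{\X}{\boldsymbol X}
\newcommand{\x}{\boldsymbol x}

\title{Double Descent and the Necessity of Overparameterization for ReLU Neural Networks with Adjustable Depth and Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least squares regression from $n$ noisy samples over truncated ReLU networks of width $N$ and depth $L$, with all layers trained. On both sides of the interpolation threshold, the risk is governed by the ratio $t=N^2L(L\log N+\log n)/n$. When the approximation error is negligible and $t\le c\log n$, the smallest test risk of a near-minimizer of the training loss is of order $te^{-\Theta(t)}$. Thus no minimizer avoids the peak at $t\asymp1$, and the second descent is exponential.

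For analytic targets, the second descent goes strictly lower than the first. A near-minimizer can attain the minimax rate $(\log n)^d/n$ if $t\ge C\log n$, and none can if $t\le c\log n$. At fixed depth $L\ge3$, for every non-affine analytic target, the best risk over all widths $N\le c\sqrt n$ has exact order $(\log n/n)^{2L/(2L+1)}$, whereas at width $C\sqrt n$ an exact minimizer attains the minimax rate. This settles, for truncated networks, the fixed-depth regression problem raised by Lai, Sun and Wang.
\end{abstract}

\section{Introduction}

\subsection{Background}

A ReLU network of width $N$ and depth $L$ is a function
\[
f=A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0:\ [-1,1]^d\to\mathbb R ,
\]
where the $A_\ell$ are affine, $\sigma(x)=\max\{x,0\}$ is applied to each coordinate, and each hidden layer has at most $N$ neurons. Approximation rates in terms of $N$ and $L$, combined with entropy estimates, give upper bounds on the risk of least squares \cite{SYZ,SH,KL,OB}. For H\"older targets, a network of suitable size attains the minimax rate \cite{Nagler}, so nothing can be gained from a larger one.

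Analytic targets behave differently. Lai, Sun and Wang \cite{LSW} showed that the approximation error decays exponentially in a power of the depth, but no faster than $N^{-2L}$. They deduced the risk bound $(\log n)^{2d+9}/n$, up to powers of $\log\log n$, against the minimax rate $(\log n)^d/n$. They also observed that their method cannot reach the minimax rate at fixed depth, where the width must grow polynomially in $n$. Is this loss due to the analysis or to the estimator? An answer requires lower bounds for all minimizers and all network sizes, including sizes at which the data can be interpolated.

Near the interpolation threshold, the risk is expected to peak and then fall again. This is the double descent of Belkin, Hsu, Ma and Mandal \cite{BHMM}. It has been proved for linear and random feature models \cite{HMRT,MM}. Lower bounds that do not depend on the training algorithm are known for models linear in their parameters \cite{Holz,GB}; see Table~\ref{tab}.

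For nonlinear models, it is known that adding narrow spikes to a good estimator yields a good interpolant \cite{BRT}, and that sufficiently large ReLU networks can do this \cite{MS,LWZ}. Bubeck and Sellke \cite{BS} bound the size needed to overfit with a small Lipschitz constant, and Harel et al.\ \cite{Harel} study the test error of interpolating threshold networks with binary weights. Lower bounds for least squares appear in \cite{KR} for convex classes and in \cite{FGZ} for ReLU networks under heavy-tailed noise. Peng \cite{Peng} finds a benefit of overparameterization in the sup norm. These works do not determine how large a deep ReLU network must be in order to overfit with a given test error.

\begin{table}[htbp]
\centering\small
\caption{Excess risk of predictors that fit noisy data below the noise level.}\label{tab}
\begin{tabular}{llll}
\toprule
Reference & Model & Predictors & Excess risk\\
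\midrule
\cite{Holz} & linear, $W\ge n$ features & interpolating & $\gtrsim n/(W-n+1)$\\
\cite{GB} & linear, $W$ features & overfitting by a constant & $\gtrsim n/W$\\
This paper & deep ReLU, $C\le t\le c\log n$ & overfitting by a constant & $e^{-\Theta(t)}$ at best\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Results}

We use the regression model of \cite{LSW}:
\[
Y_i=f_0(\X_i)+\xi_i,\qquad i\in[n].
\]
The $\X_i$ are independent with law $\mu$, whose density on $[-1,1]^d$ is bounded above and below by positive constants. The $\xi_i$ are independent $\mathcal N(0,\eta^2)$ variables with $\eta>0$, independent of the design, and $\|f_0\|_\infty\le M$.

Let $\F(N,L,R)$ be the networks of width $N$ and depth $L$ whose weights and biases are at most $R\le\infty$ in absolute value. Fix $B\ge M+1$, let $\T(y)=\max\{-B,\min\{y,B\}\}$, and put $\G=\T\circ\F(N,L,R)$. The training loss and the excess risk are
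\[
\Rn(f)=\frac1n\sum_{i=1}^n(f(\X_i)-Y_i)^2,\qquad \E(f)=\|f-f_0\|_{L^2(\mu)}^2 .
\]
A \emph{$\delta$-minimizer} is an $f\in\G$ with $\Rn(f)\le\inf_\G\Rn+\delta$. The truncation is thus part of the class, as in \cite{OB,Nagler}, whereas \cite{LSW} truncates after minimizing.

Fix $a\ge1$. Throughout, $N\ge N_0$ and one of the following holds:
\begin{itemize}
\item[(U)] $R=\infty$, $L\ge3$, and either $L\le N^a$ or $N\le a$;
\item[(B)] $1\le R\le N^a$ and $L\ge L_0$.
\end{itemize}
The constants $N_0,L_0$ do not depend on $a$ or $n$. The range $\log L\gg\log N\gg1$, omitted in (U), is the one in which the VC-dimension bounds of \cite{BHLM} do not match. Define
\[
H=N^2L(L\log N+\log n),\qquad t=\frac Hn,\qquad \Ea=\inf_{f\in\F_{1/2}}\|f-f_0\|_\infty ,
\]
where $\F_{1/2}=\F(\lfloor N/2\rfloor,L,R)$.

\begin{theorem}\label{dd}
For sufficiently large $n$, the following hold with probability at least $1-C/n$.
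\begin{enumerate}[label=(\Roman*)]
\item Suppose $t\le c\log n$, and either $\Ea^2\le c\min\{t,1\}$ or $t\ge C$. Then every $c\min\{t,1\}$-minimizer $\widehat f$ satisfies
\[
\E(\widehat f)\ge c\,te^{-Ct}.
\]
\item For all $\delta\ge0$, every $\delta$-minimizer satisfies $\E(\widehat f)\le C(\Ea^2+t+\delta)$.
\item Suppose $t\ge C$. From any $\widetilde f\in\F_{1/2}$ with $\|\widetilde f\|_\infty\le B$ and the data, one can construct an $e^{-ct}$-minimizer $\widehat f$ with
\[
\|\widehat f-\widetilde f\|_{L^2(\mu)}^2\le e^{-ct}+1/n .
\]
If $N^2L\ge Cn$, then $\widehat f$ is an exact minimizer.
\end{enumerate}
\end{theorem}

Take $\delta=\min\{ct,c,e^{-ct}\}$, and suppose $\Ea^2\le\delta$ and $t\le c\log n$. Using (II) for bounded $t$, and (III) with an approximant of $f_0$ for large $t$, we obtain
\begin{equation}\label{law}
c'\,te^{-C't}\ \le\ \inf\{\E(f): f\text{ is a $\delta$-minimizer}\}\ \le\ C'\,te^{-c't}.
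\end{equation}
For $t\le1$, this says that the usual variance bound is attained. Our main interest is the rest of the curve. At a sufficiently large constant value of $t$, every minimizer has risk of constant order, whatever the target. This peak occurs when the number of parameters is of order $n/(L\log N)$, well below $n$. Beyond it, reducing the risk to $\varepsilon$ requires, and is possible with, $H\asymp n\log(1/\varepsilon)$.

Now let $\An$ be the class of real functions on $[-1,1]^d$ that extend holomorphically, with modulus at most $M$, to the Bernstein polyellipse of parameter $\boldsymbol\rho\in(1,\infty)^d$. Its minimax risk is of order $(\log n)^d/n$ \cite[Theorem~4]{LSW}.

\begin{theorem}\label{mm}
Let $n$ be sufficiently large.
\begin{enumerate}[label=(\Roman*)]
\item If $H\le cn\log n$, there is $f_0\in\An$ such that, with probability at least $1-C/n$, every $1/n$-minimizer satisfies $\E(\widehat f)\ge c(\log n)^{d+1}/n$.
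\item If $H\ge Cn\log n$, there is an estimator $\widehat f$ which, for every $f_0\in\An$ and with probability at least $1-C/n$, is a $1/n$-minimizer and satisfies $\E(\widehat f)\le C(\log n)^d/n$. It is an exact minimizer if $N^2L\ge Cn$.
\end{enumerate}
\end{theorem}

Since $\E\le4B^2$, the same bounds hold in expectation. So although the problem has effective dimension $(\log n)^d$, least squares over ReLU networks is minimax only far beyond the interpolation threshold. At fixed depth the gap is polynomial, and it occurs for each individual target.

\begin{theorem}\label{fd}
Fix $L\ge3$, $R=\infty$ and a non-affine $f_0\in\An$. Constants may depend on $L$ and $f_0$. For sufficiently large $n$, with probability at least $1-C/\sqrt n$, simultaneously for all widths $N$, every $1/n$-minimizer satisfies
\begin{align*}
\E(\widehat f)&\asymp N^{-4L}+\frac{N^2\log n}{n}&&\text{if }1\le N\le\sqrt{n/\log n},\\
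\E(\widehat f)&\gtrsim n^{-1/2}&&\text{if }\sqrt{n/\log n}\le N\le c\sqrt n .
\end{align*}
Hence the smallest risk over all widths $N\le c\sqrt n$ has exact order
\[
\Big(\frac{\log n}{n}\Big)^{\frac{2L}{2L+1}} .
\]
For each $N\ge C\sqrt n$, the estimator of Theorem~\ref{mm}(II) is, with probability at least $1-C/n$, an exact minimizer with risk $\mathcal O((\log n)^d/n)$.
\end{theorem}

The contributions can be summarized as follows.
\begin{itemize}
\item We prove a double descent law for deep ReLU networks, with upper and lower bounds that agree up to the constants in \eqref{law}.
\item We determine, up to a constant factor, the size at which least squares can be minimax for analytic targets.
\item We prove a strict statistical depth hierarchy. Below width $c\sqrt n$, the best exponents at depths $3,4,5,\dots$ are $6/7,\,8/9,\,10/11,\dots$, even if an oracle chooses the width.
\end{itemize}
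The lower bounds hold for every near-minimizer, however it is computed. The second descent concerns the best near-minimizers, and we make no claim that gradient methods find them.

\subsection{Notations}

\begin{itemize}
\item $[n]=\{1,\dots,n\}$ and $H_*=\min\{H,n\}$. Note that $H_*\ge\log n$.
\item The constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $d,M,B,\eta,a$, the density bounds and, for analytic targets, $\boldsymbol\rho$. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants. The sample size is always sufficiently large.
\item The in-sample error and the gain of $f$ are $S(f)=\sum_i(f-f_0)(\X_i)^2$ and
\[
\Gamma(f)=n\big(\Rn(f_0)-\Rn(f)\big)=2\sum_i\xi_i\,(f-f_0)(\X_i)-S(f).
\]
\item $\Rn_*=\frac1n\sum_i(\T(Y_i)-Y_i)^2$. Every $f\in\G$ has $\Rn(f)\ge\Rn_*$.
\end{itemize}

\subsection{Organization of This Paper}

Section~\ref{s2} proves Theorem~\ref{dd}. Section~\ref{s3} treats analytic targets and proves Theorems~\ref{mm} and~\ref{fd}. Section~\ref{s4} lists open problems.

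\section{Proofs of the Double Descent Results}\label{s2}

A network might fit the noise with spikes so narrow that they contribute nothing to the test error. The lower bound rests on the observation that locating a narrow spike costs entropy and does not reduce the training loss any further. If the class can achieve a gain proportional to its entropy, then a minimizer cannot afford narrow spikes. A loss of even a logarithmic factor in the entropy or the gain would enter the exponent of the bound, so both must be determined up to constants.

We first reduce Theorem~\ref{dd} to three propositions. Subsections~\ref{cov} and~\ref{nets} contain the entropy bound and the network constructions, and the remaining subsections prove the propositions.

\subsection{Proof of Theorem \ref{dd}}

\begin{proposition}\label{p1}
Fix $\kappa>0$. With probability at least $1-C/n$, every $f\in\G$ satisfies the following.
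\begin{enumerate}[label=(\alph*)]
\item $\Gamma(f)\le CH-n\E(f)/16$.
\item If $t\le c_\kappa\log n$ and $\Gamma(f)\ge\kappa H_*$, then $\E(f)\ge c_\kappa te^{-C_\kappa t}$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{p2}
There is a constant $\kappa_0>0$ such that, with probability at least $1-2/n$, some $g\in\F_{1/2}$ with zero output bias satisfies
\[
\max_i|g(\X_i)|\le\tfrac12,\qquad \sum_i\big[\xi_ig(\X_i)-g(\X_i)^2\big]\ge\kappa_0H_* .
\]
\end{proposition}

\begin{proposition}\label{p3}
Let $t\ge C$. With probability at least $1-C/n$, from every $\widetilde f\in\F_{1/2}$ with $\|\widetilde f\|_\infty\le B$ and the data one can construct $\widehat f\in\G$ with
\[
\Rn(\widehat f)\le\Rn_*+e^{-ct},\qquad \|\widehat f-\widetilde f\|_{L^2(\mu)}^2\le e^{-ct}+1/n .
\]
If $N^2L\ge Cn$, then $\Rn(\widehat f)=\Rn_*$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{dd}]
Part (III) is Proposition~\ref{p3}. For the other parts, note that a fixed bounded function $e$ satisfies, with probability at least $1-2/n$,
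\begin{equation}\label{fixed}
\Big|\sum_i\xi_ie(\X_i)\Big|\le\eta\|e\|_\infty\sqrt{2n\log n}.
\end{equation}

For (II), fix $f_1\in\G$ with $\|f_1-f_0\|_\infty\le\Ea+1/n$. By \eqref{fixed}, a $\delta$-minimizer has
\[
\Gamma(\widehat f)\ge\Gamma(f_1)-n\delta\ge-C(n\Ea^2+\log n)-n\delta .
\]
Proposition~\ref{p1}(a) gives the claim.

For (I), it suffices to find $f\in\G$ with $\Gamma(f)\ge2\kappa H_*$ for a constant $\kappa>0$. Every $\kappa\min\{t,1\}$-minimizer then has gain at least $\kappa H_*$, and Proposition~\ref{p1}(b) applies.

Suppose first that $\Ea^2\le c\min\{t,1\}$. Fix $f_1\in\F_{1/2}$ such that $e=f_1-f_0$ satisfies $n\|e\|_\infty^2\le2cH_*$. Let $f=\T(f_1+g)\in\G$, with $g$ from Proposition~\ref{p2}. If $c\le1/8$, the truncation is inactive at the data. By \eqref{fixed} and $(e+g)^2\le2e^2+2g^2$,
\[
\Gamma(f)\ge2\kappa_0H_*-4\eta\sqrt{cH_*\log n}-4cH_*\ge\kappa_0H_*
\]
when $c$ is small.

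Suppose instead that $t\ge C$, and let $f$ be given by Proposition~\ref{p3} with $\widetilde f=0$. We have $|\T(Y_i)-Y_i|\le|\xi_i|$, and $\T(Y_i)=Y_i$ when $|\xi_i|\le1$. Therefore
\[
\Gamma(f)\ge\sum_i\xi_i^2\mathbf 1\{|\xi_i|\le1\}-ne^{-ct}.
\]
By Hoeffding's inequality, this is at least a constant multiple of $n$ with probability at least $1-1/n$, provided $C$ is large.
\end{proof}

\subsection{Covering Numbers}\label{cov}

For unbounded weights, the usual pseudo-dimension argument bounds the entropy by a multiple of $N^2L^2\log(NL)\log n$, which is too large for our purpose. We separate the two logarithms by combining the solution-set method of \cite[Chapter~7]{AB} with the counts of activation patterns in \cite{BHLM,GJ}.

\begin{lemma}\label{entropy}
For any $k\le n^3$ points $\x_1,\dots,\x_k\in[-1,1]^d$, there is $\mathcal C\subset\G$ with $\log|\mathcal C|\le C_1H$ such that every $f\in\G$ is within $n^{-2}$ of some element of $\mathcal C$ at all these points.
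\end{lemma}

\begin{proof}
Let $W\le CN^2L$ be the number of parameters, $f_\theta$ the network with parameter $\theta\in\mathbb R^W$, and $\varepsilon=n^{-2}$. Under (B), changing one layer at a time gives
\[
\|f_\theta-f_{\theta'}\|_\infty\le(L+1)\big((N+d+1)R\big)^{L+1}\|\theta-\theta'\|_\infty ,
\]
and a grid in $[-R,R]^W$ proves the claim.

Assume (U). Assign to $\x_i$ the set of \emph{levels} $(y_i+\varepsilon\mathbb Z)\cap[-B-\varepsilon,B+\varepsilon]$. A locally Lipschitz image of $\mathbb R^W$ in $\mathbb R^{W+1}$ has measure zero. We can therefore choose the offsets $y_i$ so that, for every $\theta$, at most $W$ of the values $f_\theta(\x_i)$ lie on their levels. Consider all sets $Z\subset\mathbb R^W$ defined by prescribing a level for $f_\theta(\x_i)$ at no more than $W$ indices $i$. There are at most $n^{CW}$ such sets. Choose one parameter from each connected component of each $Z$, and let $\mathcal C$ consist of the corresponding truncated networks.

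To see that $\mathcal C$ is a cover, fix $\theta$. The levels of $\x_i$ divide $\mathbb R$ into closed intervals and two closed half-lines. Let $I_i$ be one that contains $f_\theta(\x_i)$, and put
\[
K=\{\theta':f_{\theta'}(\x_i)\in I_i\text{ for all }i\}.
\]
Choose $\theta^*\in K$ with as many values $f_{\theta^*}(\x_i)$ at endpoints of the $I_i$ as possible, and let $Z$ be defined by these equations. By maximality, all other values are interior throughout $K\cap Z$. So $K\cap Z$ is both open and closed in $Z$, and it contains a component of $Z$. The parameter chosen from this component gives the required element of $\mathcal C$.

It remains to count the components of $Z$. For $s$ polynomials of degree at most $D$ in $W$ variables, the sets on which they have prescribed signs have at most $(10sD)^W$ connected components in total \cite{BPR}. Call the signs of all pre-activations at the at most $W$ points defining $Z$ a \emph{pattern}. Once the signs in the earlier layers are fixed, the pre-activations of the next layer are polynomials in $\theta$ of degree at most $L$. Counting layer by layer gives at most $(10WNL)^{WL}$ patterns. Alternatively, each pre-activation is one of at most $2^{NL}$ polynomials, which gives at most $(10WNL^22^{NL})^W$ patterns.

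The part of $Z$ with a given pattern is defined by the signs of at most $W(NL+1)$ polynomials of degree at most $L+1$. Hence the logarithm of the number of components of $Z$ is at most $CWL\min\{\log(NL),N\}$. Under (U), this is at most $CWL\log N$.
\end{proof}

\subsection{Two Networks That Store Bumps}\label{nets}

We regard functions of $u=(x_1+1)/2\in[0,1]$ as functions on the cube. A \emph{trapezoid} is a continuous piecewise linear function with four knots. It vanishes outside the outer two knots and equals a constant, its \emph{height}, on the \emph{plateau} between the inner two. The networks of Lemmas~\ref{trap} and~\ref{mem} have zero output bias, so adding them to another network preserves the bound on the parameters. Depth can always be increased by using $f=\sigma(f)-\sigma(-f)$.

\begin{lemma}\label{scale}
(a) If the parameters of $A_\ell$ are bounded by $R_\ell\ge1$, then $f/(R_0\cdots R_L)$ is realized by the same architecture with parameters in $[-1,1]$.

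(b) If $f\in\F(N,L,1)$, $N\ge2$ and $|A|\le\lfloor N/2\rfloor^k$, then $Af\in\F(N,L+k,1)$.
\end{lemma}

\begin{proof}
For (a), divide the weights of $A_\ell$ by $R_\ell$ and its biases by $R_0\cdots R_\ell$. For (b), a new layer with $\lfloor N/2\rfloor$ copies of each of $\sigma(f)$ and $\sigma(-f)$ multiplies $f$ by $\lfloor N/2\rfloor$. Repeat this $k$ times and scale down the output.
\end{proof}

The first network is a version of the spline construction of Daubechies et al.\ \cite{DDFHP}; see also \cite{Nagler}.

\begin{lemma}\label{trap}
Let $p,r\ge1$ be integers. Let $g$ be a sum of at most $p^2r$ trapezoids with disjoint supports in $[0,1]$, heights at most $V$ in absolute value, and knots at mutual distance at least $\Delta$. Then $g\in\F(8p+3,2r,\infty)$. If $V\le\Delta^2/4$, then $g\in\F(8p+3,2r,1)$.
\end{lemma}

\begin{proof}
Let $r=1$. Split the trapezoids into at most $p$ blocks of at most $p$ consecutive ones. Let $I_i$ be the convex hull of the supports in block $i$, with the first and last extended to the ends of $[0,1]$. On $I_i$,
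\[
g(u)=\sum_{k=1}^{4p}c_{ik}\,\sigma(u-\tau_{ik}),\qquad |c_{ik}|\le V/\Delta,\quad\tau_{ik}\in[0,1].
\]
Let $\psi_k^\pm$ be the continuous function that equals $\sigma(\pm c_{ik})(u-\tau_{ik})$ on each $I_i$, vanishes at the midpoint of each gap between consecutive $I_i$, and is affine on each half gap. Then $\sum_k[\sigma(\psi_k^+)-\sigma(\psi_k^-)]=g$ on each $I_i$. On a half gap no $\psi_k^\pm$ changes sign, so the sum is affine there. It vanishes at both ends, and hence equals $g$ there too.

All $\psi_k^\pm$ are affine combinations of the same $3p$ neurons $\sigma(u-z)$, with coefficients at most $4V/\Delta^2$. This proves the case $r=1$. In general, place $r$ such networks one after another, and use three neurons to carry $u$ and the positive and negative parts of the partial sum.
\end{proof}

For an integer $J\ge1$ and $0<\gamma\le1/8$, let $\Lambda_j$, $0\le j<J$, be the trapezoid of height one with knots
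\begin{equation}\label{bumps}
\frac{j+\gamma}J,\quad\frac{j+2\gamma}J,\quad\frac{j+1-2\gamma}J,\quad\frac{j+1-\gamma}J .
\end{equation}
The second network stores $m$ of these bumps, chosen among $m2^b$, using $\mathcal O(b)$ bits for each. It uses bit extraction \cite{BHLM,SYZ} and records distances between consecutive bumps, as in Siegel's encoding of sparse vectors \cite{Siegel}. The memorization theorem of \cite{YY} has the same dependence on width and depth, but spends at least of order $\log m$ bits per point. That would miss the whole range $t\ll\log n$.

\begin{lemma}\label{mem}
There are absolute constants $c_0,N_1,L_1$ with the following property. Let $N\ge N_1$, $L\ge3$, and let $m,b\ge1$ be integers with
\[
b\le c_0L\log N,\qquad mb\le c_0N^2L^2\log N .
\]
Put $J=m2^b$ and $\gamma=2^{-b-2}$. Let $g=A\sum_{j\in\mathcal J}v_j\Lambda_j$, where $|\mathcal J|\le m$, $v_j\in2^{-b}\mathbb Z\cap[0,1]$ and $|A|\le N$. If $L\ge L_1$, then $g\in\F(N,L,1)$. If $L<L_1$, then some network in $\F(N,3,\infty)$ agrees with $g$ outside any prescribed neighborhood of the grid $J^{-1}\mathbb Z$.
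\end{lemma}

\begin{proof}
Let $q=\lfloor\frac13\log_2N\rfloor$, $Q=2^q$, $p=\lfloor N/30\rfloor$ and $\Delta=\gamma/J$. Let $r=1$ if $L<L_1$, and $r=\lfloor c_1L\rfloor\ge1$ otherwise. The constants $c_1,L_1$ are fixed in Step~3, before $c_0$ is chosen.

\textbf{Step 1: encoding.} Add to $\mathcal J$ all multiples of $2^b$ in $[0,J)$, with $v_j=0$ for the new indices. Now $0\in\mathcal J$, $|\mathcal J|\le2m$, and consecutive indices differ by at most $2^b$. Cut $\mathcal J$ into groups of $k=\lfloor rq/(4b)\rfloor$ consecutive indices, the last possibly shorter. For small $c_0$, we have $k\ge1$ and there are at most $p^2r$ groups. Let $j_i$ be the first index of group $i$, and let $U_i=[j_i/J,j_{i+1}/J]$, the last interval ending at $1$.

For each index $j$ of group $i$ in turn, write $b+1$ bits for its distance from the preceding index of the group (zero for the first), and then $b+1$ bits for $2^bv_j$. Pad with zeros to get a word $\beta^{(i)}\in\{0,1\}^{rq}$. If position $\nu$ is reserved for the digit $2^e$ of a distance, set $(s_\nu,\alpha_\nu)=(2^e/J,0)$. If it is reserved for the digit $2^e$ of a value, set $(s_\nu,\alpha_\nu)=(0,2^{e-b})$. At unused positions set both to zero. These numbers lie in $[0,1]$ and do not depend on $i$.

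The function $\lambda=\Delta\Lambda_0$ is a sum of four shifted ReLUs with coefficients $\pm1$. For $u\in U_i$,
\begin{equation}\label{code}
g(u)=\frac A\Delta\,\Phi_{\beta^{(i)}}(u-j_i/J),\qquad
\Phi_\beta(z)=\sum_{\nu=1}^{rq}\beta_\nu\alpha_\nu\,\lambda\Big(z-\sum_{\nu'<\nu}\beta_{\nu'}s_{\nu'}\Big).
\end{equation}

\textbf{Step 2: decoding when $L<L_1$.} Identify words of length $q$ with integers $D\in\{0,\dots,Q-1\}$, and let $D^{(i)}$ correspond to $\beta^{(i)}$. Each $\Phi_D$ vanishes outside $(0,q+1)$. The function
\[
\Phi(z)=\sum_D\Phi_D\big(z-(q+1)D\big)
\]
needs one hidden layer with $4qQ\le N$ neurons. By Lemma~\ref{trap}, two hidden layers compute a sum of trapezoids $\psi$ that equals $(q+1)D^{(i)}-j_i/J$ on $U_i$, except arbitrarily close to its endpoints. By \eqref{code}, $\Phi(u+\psi(u))$ is the required network.

\textbf{Step 3: decoding when $L\ge L_1$.} Split $\beta^{(i)}$ into $r$ digits $D_1,\dots,D_r$ of $q$ bits each. For $u\in U_i$, start from the state
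\[
w=\sum_{\tau=1}^rD_\tau(4Q)^{1-\tau},\qquad z=1+u-j_i/J,\qquad y=0 .
\]
For $\tau\in[r]$ and a digit $D$, define a map $F_{\tau,D}$ on states as follows. Replace $w$ by $4Q(w-D)$. Then, for $\nu=(\tau-1)q+1,\dots,\tau q$ in turn, with $\beta_\nu$ the corresponding bit of $D$, add $\beta_\nu\alpha_\nu\lambda(z-1)$ to $y$ and subtract $\beta_\nu s_\nu$ from $z$. Applying $F_{1,D_1},\dots,F_{r,D_r}$ gives $y=\Phi_{\beta^{(i)}}(u-j_i/J)$.

Before step $\tau$ of this computation, $w\in[D_\tau,D_\tau+\frac14]$, $z\in[0,2]$ and $y\in[0,1]$. At such a state, all coordinates of all $F_{\tau,D}$ are at most $4Q^2$, and those of $F_{\tau,D_\tau}$ are nonnegative. The function
\[
G_D(w)=\sigma(D-w)+\sigma(w-D-\tfrac14)
\]
is zero for $D=D_\tau$ and at least $\frac34$ for every other $D$. The next state is therefore
\[
\sum_{D=0}^{Q-1}\sigma\big(F_{\tau,D}(w,z,y)-6Q^2G_D(w)\,(1,1,1)\big).
\]
This expression does not depend on $i$. It needs two hidden layers of width at most $(4q+3)Q+3<N$, with parameters at most $6Q^2\le N$.

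We obtain the initial $w$ and $j_i/J$ from two sums of trapezoids. Their supports are the $U_i$ shortened by $\Delta/4$ at each end, and their plateaus are the $U_i$ shortened by $\Delta/2$. A third sum $\chi$, of height one, has supports shortened by $\Delta/2$ and plateaus shortened by $\Delta$. After multiplication by $\Delta^2/(64Q)$, all three satisfy the second condition of Lemma~\ref{trap}. They are thus computed in parallel in $2r$ layers of width $24p+9\le N$, with parameters in $[-1,1]$. The next affine map undoes this multiplication. We then perform the $r$ steps, carry $\chi$ along, and output
\[
\frac A\Delta\min\{y,\chi\}=\frac A\Delta\big(\chi-\sigma(\chi-y)\big).
\]
This equals $g$ everywhere. Indeed, the final $y$ is always nonnegative, it is correct wherever $\chi>0$, and $g=0$ wherever $\chi<1$.

The network has depth $4r+1$. Since $4b\le rq$ and $m\le N^3L^2$, the product of its layerwise parameter bounds is at most $(N^rL)^C$ with $C$ absolute. By Lemma~\ref{scale}, $g$ is realized with parameters in $[-1,1]$ at depth at most $C'(r+\log L)$. This is at most $L$ if $c_1$ is small and $L_1$ is large.
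\end{proof}

Almost surely no data point lies on the grid. When $L<L_1$, which happens only under (U), we take the exceptional neighborhood to contain no data point and to have $\mu$-measure at most $2^{-b}$.

\subsection{Proof of Proposition \ref{p1}}

\textbf{Step 1: the gain is controlled by the in-sample error.} Condition on the design, and let $\mathcal C$ be given by Lemma~\ref{entropy}. For each $f\in\mathcal C$, the sum $\sum_i\xi_i(f-f_0)(\X_i)$ is a centered Gaussian with variance $\eta^2S(f)$. With probability at least $1-1/n$, all these sums are at most $C\sqrt{HS(f)}$. With the same probability,
\begin{equation}\label{noise}
\sum_i\xi_i^2\le4\eta^2n ,
\end{equation}
and then the sums are also at most $2\eta\sqrt{nS(f)}$. Passing from $f\in\G$ to its representative in $\mathcal C$ changes $\sqrt{S(f)}$ by at most $n^{-3/2}$ and the sum by at most $2\eta/n$. Hence
\begin{equation}\label{gain}
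\Gamma(f)\le C\sqrt{H_*S(f)}-S(f)+1\qquad\text{for all }f\in\G .
\end{equation}

\textbf{Step 2: part (a).} We use \cite[Theorem~11.2]{GKKW}. For a class of functions bounded by $B'$, the probability that some member has $L^2(\mu)$ norm greater than $\epsilon$ plus twice its empirical norm is at most $3\mathcal N e^{-n\epsilon^2/(288B'^2)}$. Here $\mathcal N$ bounds the empirical $L^2$ covering numbers on $2n$ points at scale $\sqrt2\epsilon/24$. By Lemma~\ref{entropy}, we may take $\epsilon^2=Ct$. With probability at least $1-3/n$, this gives $\E(f)\le8S(f)/n+Ct$ for all $f\in\G$. By \eqref{gain}, $\Gamma(f)\le CH-S(f)/2$, and (a) follows.

\textbf{Step 3: the cost of narrow spikes.} Put $\varphi_f=(f-f_0)^2/(4B^2)\in[0,1]$. We claim that for all $s,\zeta>0$ and $r\ge n^{-2}$,
\begin{equation}\label{ghost}
\mathbb P\Big(\exists f\in\G:\ \sum_{i=1}^n\varphi_f(\X_i)\ge s,\ \int\varphi_f\,d\mu\le r\Big)\le2\exp\big(C_1H-\zeta(s-1)+4nre^\zeta\big).
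\end{equation}
Extend the design to $k=n^3$ independent points. Suppose the event in \eqref{ghost} occurs with witness $f$. By Markov's inequality, with conditional probability at least $1/2$, the average of $\varphi_f$ over all $k$ points is at most $2r+n/k\le3r$.

Now condition on the unordered set of $k$ points, and take its cover $\mathcal C$. Since $|\varphi_f-\varphi_{f'}|\le|f-f'|$, the representative $f'\in\mathcal C$ of the witness has average at most $4r$ over all $k$ points, and sum at least $s-1$ over the first $n$. These $n$ points are a sample without replacement. The moment generating function of their sum is at most that for sampling with replacement \cite[Theorem~4]{Hoef}. So each $f'\in\mathcal C$ with average at most $4r$ satisfies
\[
\mathbb E\exp\Big(\zeta\sum_{i=1}^n\varphi_{f'}(\X_i)\Big)\le(1+4re^\zeta)^n\le\exp(4nre^\zeta).
\]
Markov's inequality and a union bound over $\mathcal C$ prove \eqref{ghost}.

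\textbf{Step 4: part (b).} If $\Gamma(f)\ge\kappa H_*$, then \eqref{gain} gives $\sum_i\varphi_f(\X_i)\ge s$, where $s=c\kappa^2H_*\ge2$. Choose
\[
\zeta=\frac{2(C_1+2)H}{s}=C_\kappa\max\{1,t\},\qquad r=\frac t4e^{-\zeta}.
\]
We have $r\ge n^{-2}$ when $t\le c_\kappa\log n$. The right side of \eqref{ghost} is then at most $2e^{-H}\le2/n$. Outside this event, $\E(f)>4B^2r\ge c_\kappa te^{-C_\kappa t}$. \qed

\subsection{Proof of Proposition \ref{p2}}

\begin{lemma}\label{fit}
Let $m\ge1$ and $K\ge2$ be integers, $J=2mK$, and let $\Lambda_j$ be as in \eqref{bumps}. Suppose $J\log K\le cn$. With probability at least $1-2e^{-cm\log K}$, there is a set $\mathcal J$ of $m$ indices such that $g=h\sum_{j\in\mathcal J}\Lambda_j$, with $h=c'\sqrt{J\log K/n}\le\frac12$, satisfies
\[
\sum_i\big[\xi_ig(\X_i)-g(\X_i)^2\big]\ge cm\log K .
\]
\end{lemma}

\begin{proof}
Let $n_j=\sum_i\Lambda_j(\X_i)^2$. Since $\sum_jn_j\le n$, at most $J/4$ indices have $n_j>4n/J$. Any union of $\lceil J/4\rceil$ plateaus has $\mu$-measure at least a constant $2c_2$. By the Chernoff bound, every such union contains at least $c_2n$ data points, except with probability $2^Je^{-c_2n/4}\le e^{-c_2n/8}$. In that case fewer than $J/4$ indices have $n_j<c_2n/J$. So at least $J/2=mK$ indices satisfy $c_2n/J\le n_j\le4n/J$.

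Condition on such a design, and arrange $mK$ of these indices in $m$ groups of size $K$. The variables $Z_j=\sum_i\xi_i\Lambda_j(\X_i)$ are independent centered Gaussians with variances $\eta^2n_j$. Let $\mathcal J$ contain the index of the largest $Z_j$ in each group, and put $Z=\sum_{j\in\mathcal J}Z_j$. Then $\mathbb EZ\ge cm\sqrt{(n/J)\log K}$, and $Z$ is a Lipschitz function of the noise with constant $\sqrt{4mn/J}$. By Gaussian concentration, $Z\ge\mathbb EZ/2$ except with probability $e^{-cm\log K}$. The sum in the lemma is at least $hZ-4h^2mn/J$, which gives the claim for small $c'$.
\end{proof}

It remains to realize $g$ in $\F_{1/2}$ with $m\log K\ge cH_*$. The failure probability is then at most $2e^{-cH_*}$. This is at most $2/n$ if $N_0$ is large, because $H\ge N_0^2\log n$.

\textbf{Case $\log n\le60L\log N$.} Here $H\le61N^2L^2\log N$. Take $K=2$, $\gamma=1/16$ and $m=\lfloor cH_*\rfloor$ with $c$ small. Lemma~\ref{mem} applies at width $\lfloor N/2\rfloor$, with $b=2$, $v_j=1$ and $A=h$.

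\textbf{Case $\log n>60L\log N$.} Here $H\le2N^2L\log n$ and $N^2L\le N^{3L}<n^{1/20}$. Take
\[
m=\lfloor N/20\rfloor^2\lfloor L/2\rfloor,\qquad K=\lfloor n^{1/20}\rfloor,\qquad\gamma=1/8 .
\]
Then $m\log K\ge cH$, $J\le2n^{1/10}$ and $h\le n^{-2/5}$. The knots are separated by $\Delta=1/(8J)$, so $h\le\Delta^2/4$. Lemma~\ref{trap} gives $g\in\F(\lfloor N/2\rfloor,L,1)$. \qed

\subsection{Proof of Proposition \ref{p3}}

If $NL<n^{2/5}$, then $H\le2n^{4/5}\log n<n$. So $t\ge1$ implies
\begin{equation}\label{large}
NL\ge n^{2/5},\qquad H\le6N^2L^2\log N .
\end{equation}
By the first inequality and Lemma~\ref{scale}(b), multiplying a network of width $\lfloor N/2\rfloor$ by a factor up to $n^{11}$ costs $\mathcal O(1+\log L)$ layers. Under (B), this is at most $L/2$ if $L_0$ is large.

Let $C_2$ be an absolute constant such that $N^2L\ge C_2n$ implies $\lfloor N/20\rfloor^2\lceil L/8\rceil\ge n$. Set
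\[
b=\begin{cases}\lfloor c_3t\rfloor,&N^2L<C_2n,\\ \lceil2\log_2n\rceil,&N^2L\ge C_2n,\end{cases}\qquad J=n2^b,\qquad\gamma=2^{-b-2}.
\]
In the first case, \eqref{large} shows that for small $c_3$, the hypotheses of Lemma~\ref{mem} hold with $m=n$ at width $\lfloor N/4\rfloor$.

\textbf{Step 1: most data points are isolated.} Call $i$ \emph{isolated} if $\X_i$ lies over the plateau of some $\Lambda_{j(i)}$ and no other data point lies over the cell $[j(i)/J,(j(i)+1)/J)$. Each $i$ fails to be isolated with probability at most $C(\gamma+n/J)\le C2^{-b}$. If $2^b\ge n^2$, all points are isolated with probability at least $1-C/n$.

Otherwise, note that moving one data point changes the number of non-isolated points by at most three. By McDiarmid's inequality, with probability at least $1-1/n$, this number is at most
\[
Cn2^{-b}+3\sqrt{n\log n}\le Cn2^{-b/6}.
\]
We work on this event and on \eqref{noise}. Neither depends on $\widetilde f$.

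\textbf{Step 2: fitting the residuals.} Let $e_i=\T(Y_i)-\widetilde f(\X_i)\in[-2B,2B]$, and put
\[
g=\sum_{i\text{ isolated}}e_i'\Lambda_{j(i)},\qquad\widehat f=\T(\widetilde f+g).
\]
If $N^2L<C_2n$, let $e_i'$ be $e_i$ rounded toward zero to a multiple of $2B\cdot2^{-b}$. We realize $g$ by two networks from Lemma~\ref{mem}, with $A=\pm2B$.

If $N^2L\ge C_2n$, let $e_i'=e_i$, and use Lemma~\ref{trap} with $p=\lfloor N/20\rfloor$ and $r=\lceil L/8\rceil$. The knots are separated by at least $1/(16n^5)$. Under (B), we therefore apply the lemma to $g/n^{11}$ and then multiply by $n^{11}$. In both cases $\widehat f\in\G$.

The functions $\widehat f$ and $\widetilde f$ agree outside a set of $\mu$-measure $C2^{-b}$, so $\|\widehat f-\widetilde f\|_{L^2(\mu)}^2\le C2^{-b}$. The difference $|\widehat f(\X_i)-\T(Y_i)|$ is at most $2B\cdot2^{-b}$ at isolated points and at most $2B$ elsewhere. By the Cauchy--Schwarz inequality and \eqref{noise},
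\[
\Rn(\widehat f)-\Rn_*\le\frac1n\sum_i|\widehat f(\X_i)-\T(Y_i)|\,(2B+2|Y_i|)\le C2^{-b/12}.
\]
In the first case, both bounds are at most $e^{-ct}$ for $t\ge C$. In the second, $C2^{-b}\le1/n$, all points are isolated, and $\widehat f(\X_i)=\T(Y_i)$ for every $i$. \qed

\section{Nonparametric Regression with Analytic Targets}\label{s3}

\subsection{Approximation at Fixed Depth}

We need the order of the approximation error with exactly $L$ hidden layers. The lower bound is the $L^2$ form of the piece-counting argument in \cite{SS} and \cite[Theorem~2]{LSW}.

\begin{lemma}\label{low}
If $f_0\in C^2([-1,1]^d)$ is not affine, then $\E(f)\ge c(f_0)(N+1)^{-4L}$ for all $N,L\ge1$ and $f\in\T\circ\F(N,L,\infty)$.
\end{lemma}

\begin{proof}
There are a unit vector $\boldsymbol v$ and a cylinder in the cube, with axis parallel to $\boldsymbol v$, on which $|\partial_{\boldsymbol v}^2f_0|\ge c$. On each segment of the cylinder parallel to $\boldsymbol v$, the function $f$ has at most $P=3(N+1)^L$ affine pieces. On a piece of length $l$, the second differences of $f_0-f$ with step $l/3$ have absolute value at least $cl^2$. Hence the integral of $(f_0-f)^2$ over the piece is at least $cl^5$. By Jensen's inequality, the sum over the pieces is at least $cP^{-4}$. Integrate over the segments.
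\end{proof}

\begin{lemma}\label{up}
Let $L\ge1$ and $s=2L(d+1)+d+3$. For $f\in C^s([-1,1]^d)$ and $N\ge1$, there is $f_N\in\F(N,L,\infty)$ with
\[
\|f-f_N\|_\infty\le C(d,L)\|f\|_{C^s}N^{-2L}.
\]
For $L=1$, the hidden parameters can be taken in $[-1,1]$ and the output parameters at most $C(d)\|f\|_{C^s}$.
\end{lemma}

\begin{proof}
\textbf{Step 1: one frequency.} Let $V=\operatorname{span}\{1,\cos\omega u,\sin\omega u\}$, and let $p$ be a positive multiple of $3$. Let $V_\ell$ consist of the continuous functions on $[0,1]$ that are affine between consecutive nodes $ip^{-\ell}$ and take the value $F_{i\bmod3}(ip^{-\ell})$ at node $i$, for some $F_0,F_1,F_2\in V$. Then $\dim V_\ell\le9$, and $V_0$ consists of affine functions. We claim that every $\phi\in V_{\ell+1}$ is a linear combination of at most $6p$ functions $\sigma(\psi)$ with $\psi\in V_\ell$.

Put $h=p^{-\ell}$ and let $1\le j<p$. Since $3$ divides $p$ and $V$ is translation invariant, the jump of $\phi'$ at $ih+jh/p$ equals $c_j(ih)$ for some $c_j\in V$. Write $c_j=c_j^+-c_j^-$ with nonnegative $c_j^\pm\in V$. For $e\in\{0,1,2\}$, define $\psi_{j,e}^\pm\in V_\ell$ by the nodal values
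\[
\psi^\pm_{j,e}(ih)=\begin{cases}-\frac{jh}p\,c_j^\pm(ih),&i\equiv e,\\ \big(h-\frac{jh}p\big)\,c_j^\pm(ih-h),&i\equiv e+1,\\ 0,&i\equiv e+2\end{cases}\pmod 3 .
\]
On a cell $[ih,(i+1)h]$ with $i\equiv e$, we have $\sigma(\psi_{j,e}^\pm(u))=c_j^\pm(ih)\,\sigma(u-ih-jh/p)$. On every other cell, $\psi_{j,e}^\pm$ vanishes at an endpoint, so $\sigma(\psi_{j,e}^\pm)$ is affine. Thus
\[
\psi_0=\phi-\sum_{j,e}\big[\sigma(\psi_{j,e}^+)-\sigma(\psi_{j,e}^-)\big]
\]
is affine on each cell. Its nodal values have the required form, so $\psi_0\in V_\ell$. Writing $\psi_0=\sigma(\psi_0)-\sigma(-\psi_0)$ proves the claim.

By induction, $V_\ell$ lies in the span of $54p$ neurons of the $\ell$th hidden layer. In particular, width $54p$ and depth $L$ suffice for the piecewise linear interpolant of any $F\in V$ on the grid $p^{-L}\mathbb Z$. Its error is at most $\|F''\|_\infty p^{-2L}$.

\textbf{Step 2: summing the frequencies.} Extend $f$ to a $4$-periodic function with comparable $C^s$ norm. Then
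\[
f(\x)=\sum_{\boldsymbol k\in\mathbb Z^d}a_{\boldsymbol k}\cos\big(\tfrac\pi2\boldsymbol k\cdot\x+\vartheta_{\boldsymbol k}\big),\qquad|a_{\boldsymbol k}|\le C\|f\|_{C^s}(1+\|\boldsymbol k\|_1)^{-s}.
\]
For $\boldsymbol k\ne0$, apply Step~1 with
\[
u=\tfrac12\big(1+\boldsymbol k\cdot\x/\|\boldsymbol k\|_1\big),\qquad\omega=\pi\|\boldsymbol k\|_1,\qquad p_{\boldsymbol k}=3\big\lfloor cN\|\boldsymbol k\|_1^{-d-1}\big\rfloor,
\]
and omit the term if $p_{\boldsymbol k}=0$. For small $c$, the total width is at most $N$. Whether or not it is omitted, the term contributes an error of at most $C|a_{\boldsymbol k}|\,\|\boldsymbol k\|_1^{2+2L(d+1)}N^{-2L}$. Summing proves the bound. For $L=1$, write each interpolant directly with the neurons $\sigma(u-j/p_{\boldsymbol k})$, whose coefficients are at most $2\omega|a_{\boldsymbol k}|$.
\end{proof}

\subsection{Proof of Theorem \ref{mm}}

Let $\mathcal P_k$ be the polynomials of degree less than $k$ in each variable. The tensor Legendre polynomials $P_{\boldsymbol\nu}$, $\boldsymbol\nu\in\{0,\dots,k-1\}^d$, form a basis of $\mathcal P_k$ that is orthonormal for the uniform probability measure.

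\textbf{Part (I).} Let $k=\lfloor c\log n\rfloor$, and let $\mathcal Q$ be the set of polynomials $\sum_{\boldsymbol\nu}\alpha_{\boldsymbol\nu}P_{\boldsymbol\nu}$ with all $\alpha_{\boldsymbol\nu}\in n^{-1/4}\mathbb Z\cap[0,n^{-1/8}]$. On the polyellipse $|P_{\boldsymbol\nu}|\le C^k$, so $\mathcal Q\subset\An$ if $c$ is small. Moreover $\log|\mathcal Q|\asymp(\log n)^{d+1}$, and distinct elements are at $L^2(\mu)$ distance at least $3c_4n^{-1/4}$ for a constant $c_4>0$.

If some $f_0\in\mathcal Q$ is at distance at least $c_4n^{-1/4}$ from all of $\G$, we are done. Otherwise $\G$ contains $|\mathcal Q|$ functions at mutual distance at least $c_4n^{-1/4}$. As these are bounded by $B$, any two differ by more than $2n^{-2}$ on a set of $\mu$-measure at least $cn^{-1/2}$. With positive probability, $n^3$ random points meet all these sets. Lemma~\ref{entropy} then gives $C_1H\ge\log|\mathcal Q|$, that is,
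\[
t\ge c(\log n)^{d+1}/n .
\]
Apply Theorem~\ref{dd}(I) to $f_0=0$, for which $\Ea=0$. Every $1/n$-minimizer has risk at least $cte^{-Ct}$. This is at least $c(\log n)^{d+1}/n$ if $t\le1$. It is at least $cn^{-1/2}$ if $1\le t\le c\log n$ with $c$ small.

\textbf{Part (II).} By Theorem~\ref{dd}(III), it suffices to construct an estimator $\widetilde f\in\F_{1/2}$ such that $\|\widetilde f\|_\infty\le B$ and $\E(\widetilde f)\le C(\log n)^d/n$ with probability at least $1-C/n$.

Functions in $\An$ are within $Ce^{-ck}$ of $\mathcal P_k$ in the uniform norm (see \cite[Theorem~3.5]{OSZ}). Take $k=\lceil C\log n\rceil$, $D=k^d$, and $P_0\in\mathcal P_k$ with $\|P_0-f_0\|_\infty\le1/n$. Since $\sum_{\boldsymbol\nu}\|P_{\boldsymbol\nu}\|_\infty^2=D^2$, we have
\begin{equation}\label{nik}
\|P\|_\infty\le CD\|P\|_{L^2(\mu)},\qquad P\in\mathcal P_k .
\end{equation}
Apply Hoeffding's inequality to each entry of the empirical Gram matrix of an $L^2(\mu)$-orthonormal basis. With probability at least $1-1/n$, this gives $\|P\|_{L^2(\mu)}^2\le\frac2n\sum_iP(\X_i)^2$ for all $P\in\mathcal P_k$.

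Let $\widetilde P$ be the least squares estimator in $\mathcal P_k$. With probability at least $1-1/n$, the projection of the noise onto the values of $\mathcal P_k$ at the design has squared norm at most $CD$. Hence $\|\widetilde P-P_0\|_{L^2(\mu)}^2\le CD/n$. By \eqref{nik}, $\|\widetilde P\|_\infty\le M+\frac12$, and Markov's inequality for polynomials gives $\|\widetilde P\|_{C^s}\le Ck^{2s}$ for $s=3d+5$.

Lemma~\ref{up} now gives a network $\widetilde f$ with one hidden layer of $\lceil n^{1/3}\rceil$ neurons such that $\|\widetilde f-\widetilde P\|_\infty\le n^{-1/2}$. The network $\widetilde f/n$ has parameters in $[-1,1]$. By \eqref{large}, its neurons can be spread over $\lfloor L/2\rfloor$ layers of width $\lfloor N/2\rfloor$, with $2d+2$ neurons per layer carrying the input and the partial sum. Multiplying by $n$, as explained after \eqref{large}, shows that $\widetilde f\in\F_{1/2}$. \qed

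\subsection{Proof of Theorem \ref{fd}}

For $N<N_0$, the claim follows from Lemma~\ref{low} and $\E\le4B^2$. Let $N_0\le N\le c\sqrt n$. Condition (U) holds with $a=L$. Moreover $t\asymp N^2\log n/n$, and $\Ea^2\le CN^{-4L}$ by Lemma~\ref{up}. By a union bound, Theorem~\ref{dd} holds for all these widths with probability at least $1-C/\sqrt n$. Its part (II) gives $\E(\widehat f)\lesssim N^{-4L}+t$.

If $\Ea^2\le c\min\{t,1\}$, then part (I) and Lemma~\ref{low} give
\[
\E(\widehat f)\gtrsim N^{-4L}+te^{-Ct}.
\]
Otherwise $N^{-4L}\gtrsim\min\{t,1\}$, and Lemma~\ref{low} alone gives the same bound.

For $N\le\sqrt{n/\log n}$, the ratio $t$ is bounded, so the upper and lower bounds match. For $\sqrt{n/\log n}\le N\le c\sqrt n$ with $c$ small, we have $te^{-Ct}\ge n^{-1/2}$. The minimum of $N^{-4L}+N^2\log n/n$ is attained at $N\asymp(n/\log n)^{1/(4L+2)}$ and has the stated order. Finally, $N\ge C\sqrt n$ implies both $H\ge Cn\log n$ and $N^2L\ge Cn$, so Theorem~\ref{mm}(II) applies. \qed

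\section{Conclusions}\label{s4}

The best test risk among near-minimizers over deep ReLU networks follows the curve $te^{-\Theta(t)}$ once the approximation error is negligible. For analytic targets, a network that is large enough to approximate the class already fits too much noise to be minimax. It can recover only when it is large enough to fit all of the noise on a negligible set. The difficulty at fixed depth noted in \cite{LSW} is therefore a property of least squares itself, and it disappears at width of order $\sqrt n$.

Several questions are not settled here. First, when $H\gg n$ but $N^2L\ll n$, our upper bound concerns minimizers with exponentially small tolerance, and exact minimizers may behave differently. Second, for unbounded weights with $\log L\gg\log N\gg1$, our entropy bound and constructions do not match. Third, Proposition~\ref{p1}(b) uses a constant truncation level. An untruncated network can gain as much from tall spikes at the largest noise values as from wide bumps, so the estimator that is truncated only after minimization would need a finer argument.

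\end{document}
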